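\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,url,booktabs}
\usepackage[T1]{fontenc}

\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{On the design-unbiasedness of out-of-bag tuning: \\ a simpler proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Machine Learning (ML) predictor can be tuned by its out-of-bag errors so that it becomes design-unbiased for a finite population total, provided the training is representative. This is the main result of Zhang et al.\ (2026). We prove it by a single rearrangement: the tuned estimator is the Horvitz-Thompson estimator plus one term for each unit, and representative training says exactly that each term has mean zero. No extra assumption is needed, and the bias follows explicitly when the training is not representative. The argument dispenses with the benchmarking proposition behind the original proof, which we show can fail for designs covered by the main result. We also give short proofs of the accompanying results on representative training and, with corrected weights, on benchmarking and classification accuracy.
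\end{abstract}

\section{Introduction}

Horvitz and Thompson (1952) estimate a population total without bias by dividing each observed value by its inclusion probability. Adding any statistic of mean zero preserves the unbiasedness, and a well-chosen one reduces the variance. The difference estimator (Cassel et al., 1976) builds such a statistic from predictions that are fixed in advance.

When the predictions are learned from the sample, the added term generally ceases to have mean zero. Its mean is a sum of covariances between the predictions and the weighted inclusion indicators; see e.g.\ An et al.\ (2026, eq.\ 4), who remove it by cross-fitting with conditional weights. For randomised experiments, Aronow and Middleton (2013) obtain unbiased estimators by requiring such covariances to vanish.

Sanguiao-Sande and Zhang (2021) instead split the sample at random into a training set and a test set. They form a difference estimator conditional on the training set and average it over the splits, which is known as \emph{subsampling Rao-Blackwellisation (SRB)}. Zhang and Lee (2023) and Zhang et al.\ (2025) use the same conditioning to assess out-of-sample errors, weighting each test unit by the conditional odds against its selection.

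Zhang et al.\ (2026) call the training \emph{representative} if the expected prediction for a unit is the same whether it falls in the test set or outside the sample. We cite their results with the prefix Z. The central one is Proposition Z2, by which any representatively trained SRB-predictor becomes unbiased after an explicit out-of-bag (OOB) tuning. It is deduced from Proposition Z1, a benchmarking criterion for unbiasedness. In addition, Lemma Z1 characterises representative training, and Proposition Z3 concerns classification accuracy. We know of no other proof of Proposition Z2 in its full generality.

In this paper, we prove Proposition Z2 directly, by writing the tuned estimator in the classical form of the first paragraph. The device is old; our contribution is to see that the definition of representative training is precisely the mean-zero condition for this form. Although the original proof is not long, there are three gains: (i) no intermediate proposition is needed, (ii) two changes of conditioning disappear, both of which can fail without a further assumption on the design, and (iii) the exact bias and the Monte Carlo version come from the same line.

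Section \ref{sec:prediction} presents the main result. Sections \ref{sec:bench} and \ref{sec:classification}, on which it does not depend, treat benchmarking and classification. Section \ref{sec:final} concludes. All the proofs are in Appendix \ref{app:proof}, and they use no result from the works above.

\section{Design-unbiased prediction} \label{sec:prediction}

Let $U=\{1,\ldots,N\}$ be a population with known features $x_i$ and outcomes $y_i$, all regarded as constants, and let $Y=\sum_{i\in U} y_i$. A \emph{$pq$-design} selects a sample $s\sim p(s)$, in which the outcomes are observed, and then a training set $s_1\sim q(s_1\mid s)$ from $s$. Units may be repeated in $s_1$, as in the bootstrap. Each unit belongs to exactly one of $s_1$, the test set $s_2=s\setminus s_1$, and the remainder $R=U\setminus s$ of size $n_R$.

We write $E_q$ for expectation over $s_1$ given $s$, and $E$ for the overall expectation. Let
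\[
\pi_i=\Pr(i\in s)>0 \qquad\text{and}\qquad q_{2i}=\Pr(i\in s_2\mid i\in s).
\]
We require $q_{2i}>0$ whenever $\pi_i<1$, without which the tuning below is undefined. The design is otherwise arbitrary. A \emph{predictor} is any real function $\mu(x,s_1)$, and we abbreviate $\mu_i=\mu(x_i,s_1)$.

Predictions $\hat y_i$ are said to be \emph{$pq$-unbiased for out-of-sample prediction} if
\[
E\Big(\sum_{i\in R}\hat y_i\Big)=E\Big(\sum_{i\in R} y_i\Big),
\]
which is the same as saying that $\sum_{i\in s}y_i+\sum_{i\in R}\hat y_i$ has expectation $Y$.

\subsection{Representative training}

\paragraph{Definition} (Zhang et al., 2026) The $pq$-design yields \emph{representative training} of $\mu$ if, for every unit $i$,
\begin{equation} \label{RT}
E(\mu_i\mid i\in s_2)=E(\mu_i\mid i\in R).
\end{equation}
A unit with $\pi_i=1$ is never in $R$, so it is exempt from \eqref{RT} and from the conditions of Lemma \ref{lem:RT} below.

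To turn \eqref{RT} into a mean-zero condition, define
\begin{equation} \label{d}
d_i=\I(i\in R)-w_i\,\I(i\in s_2), \qquad
w_i=\frac{\Pr(i\in R)}{\Pr(i\in s_2)}=\Big(\frac1{\pi_i}-1\Big)\frac1{q_{2i}},
\end{equation}
with $w_i=d_i=0$ if $\pi_i=1$. Since $\Pr(i\in R)=w_i\Pr(i\in s_2)=1-\pi_i$, we have
\begin{equation} \label{key}
E(d_i\mu_i)=(1-\pi_i)\big\{E(\mu_i\mid i\in R)-E(\mu_i\mid i\in s_2)\big\}.
\end{equation}
Thus, \emph{representative training means that $E(d_i\mu_i)=0$ for every $i$.}

This is all that the main result needs. For checking its hypothesis one has Lemma Z1, restated here, which reduces to the covariance formula for a binary variable. Let $\pi_{2i}=\Pr(i\in s_2\mid s_1)$ and
\[
\bar\pi_{2i}=\Pr(i\in s_2\mid i\notin s_1)=\frac{\pi_i-\Pr(i\in s_1)}{1-\Pr(i\in s_1)} .
\]

\begin{lemma} \label{lem:RT}
The training of a given $\mu$ is representative if and only if $\Cov(\mu_i,\pi_{2i}\mid i\notin s_1)=0$ for every $i$. It is representative for all $\mu$ if and only if, for every $i$ and every possible $s_1$,
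\begin{equation} \label{RTall}
\pi_{2i}=\bar\pi_{2i}\,\I(i\notin s_1).
\end{equation}
\end{lemma}

For instance, let both $s$ and $s_1$ be drawn by simple random sampling without replacement (SRS), with sizes $n$ and $n_1=n-n_2$. Then $\pi_{2i}=n_2/(N-n_1)$ for all $i\notin s_1$ by symmetry, so that \eqref{RTall} holds. It holds as well for Poisson sampling of $s$ followed by Bernoulli sampling of $s_1$, where the units are allocated to $s_1$, $s_2$ and $R$ independently of each other.

\subsection{Unbiasedness of tuning}

The SRB-predictor is $\bar\mu(x,s)=E_q\big(\mu(x,s_1)\big)$. The \emph{OOB-tuned} predictor of Proposition Z2 is
\begin{equation} \label{tuned}
\tilde\mu(x,s)=\bar\mu(x,s)-\frac{C(s)}{n_R}, \quad
C(s)=E_q\Big(\sum_{i\in s_2}w_i\mu_i\Big)-\sum_{i\in s}\Big(\frac1{\pi_i}-1\Big)y_i ,
\end{equation}
and the resulting estimator of $Y$ is
\begin{equation} \label{Ytilde}
\tilde Y=\sum_{i\in s}y_i+\sum_{i\in R}\tilde\mu(x_i,s)
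=\sum_{i\in s}y_i+\sum_{i\in R}\bar\mu(x_i,s)-C(s).
\end{equation}
The division in \eqref{tuned} presupposes $n_R\geq1$. If $s=U$ is possible, as in Poisson sampling, we take the last expression in \eqref{Ytilde} as the definition of $\tilde Y$, and all the statements about $\tilde Y$ below remain valid.

\begin{proposition}[Main result] \label{main}
For any $pq$-design and any predictor,
\begin{equation} \label{identity}
\tilde Y=\sum_{i\in s}\frac{y_i}{\pi_i}+E_q\Big(\sum_{i\in U}d_i\mu_i\Big).
\end{equation}
Hence, if the training of $\mu$ is representative, then $E(\tilde Y)=Y$, i.e.\ $\tilde\mu$ is $pq$-unbiased for out-of-sample prediction.
\end{proposition}

The second assertion is Proposition Z2. Notice that \eqref{RT} is needed only for the given $\mu$, the sizes of $s$ and $s_1$ may be random, and the split may depend on $s$ in any way. In the SRS-SRS case, we have $w_i=n_R/n_2$ and $1/\pi_i-1=n_R/n$, so that $C(s)/n_R$ is the $q$-expectation of the mean of $\mu_i-y_i$ over $s_2$, which gives Corollary Z4.

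\begin{coro} \label{bias}
Whether or not the training is representative,
\[
E(\tilde Y)-Y=\sum_{i:\,\pi_i<1}(1-\pi_i)\big\{E(\mu_i\mid i\in R)-E(\mu_i\mid i\in s_2)\big\}.
\]
The same holds if $E_q$ in $\bar\mu$ and $C(s)$ is replaced by the average over a fixed number of splits, independent or not, each having the distribution $q(s_1\mid s)$.
\end{coro}

\section{Out-of-bag benchmarking} \label{sec:bench}

Let us now examine the part of the original argument that has been avoided. It works with the OOB means within the realised sample,
\[
\dot\mu_i=E_q(\mu_i\mid i\notin s_1),
\]
where $\dot\mu_i=\bar\mu(x_i,s)$ for $i\in R$. Proposition Z1 asserts that a representatively trained $\mu$ is $pq$-unbiased if, for every $s$,
\begin{equation} \label{Zbench}
\sum_{i\in s}\Big(\frac1{\pi_i}-1\Big)(\dot\mu_i-y_i)=0 .
\end{equation}
The proofs of Propositions Z1 and Z2 rest, respectively, on the two steps
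\begin{align}
E\Big\{\sum_{i\in s}\Big(\frac1{\pi_i}-1\Big)\dot\mu_i\Big\}
&=\sum_{i\in U}(1-\pi_i)E(\mu_i\mid i\in s_2), \label{step1}\\
E_q\Big(\sum_{i\in s_2}w_i\mu_i\Big)
&=\sum_{i\in s}\Big(\frac1{\pi_i}-1\Big)\dot\mu_i . \label{step2}
\end{align}
Write $q_{2i}(s)=\Pr(i\in s_2\mid s)$. Both steps are valid under the following condition, which the SRS-SRS and Poisson-Bernoulli designs satisfy.
\begin{itemize}[leftmargin=2mm] \itshape
\item[] (Q) For every possible $s$ and every $i\in s$, we have $q_{2i}(s)=q_{2i}$.
\end{itemize}
However, (Q) does not follow from representative training, as the sampling scheme of Midzuno (1952) shows.

\begin{example} \label{ex}
Let $N=3$, $(x_1,x_2,x_3)=(9,5,5)$ and $(y_1,y_2,y_3)=(1,0,0)$. Draw one training unit with probabilities $(\frac12,\frac14,\frac14)$, and then one test unit from the other two with equal probabilities. Since $\pi_{2i}=\frac12$ for $i\notin s_1$, the training of every predictor is representative. The ratio predictor $\mu(x,\{j\})=xy_j/x_j$ satisfies \eqref{Zbench} in every sample, and yet
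\[
E\Big(\sum_{i\in R}\mu_i\Big)-E\Big(\sum_{i\in R}y_i\Big)=\frac5{18}-\frac14=\frac1{36}.
\]
Both \eqref{step1} and \eqref{step2} fail here, whereas the tuning \eqref{tuned} removes the bias exactly. See Appendix \ref{app:ex} for the calculation.
\end{example}

Thus, Proposition Z1 needs a further assumption such as (Q), while Proposition Z2 does not, because the discrepancies in \eqref{step1} and \eqref{step2} cancel in expectation. A benchmarking criterion valid without (Q) is obtained by using the weights
\[
v_i(s)=w_i\,q_{2i}(s),
\]
which equal $1/\pi_i-1$ under (Q). A sampled unit with $q_{2i}(s)=0$ has no OOB mean, but it has weight zero and is omitted from the weighted sums.

\begin{proposition} \label{affine}
Let the training of $\mu$ be representative, and let $g_i(m)=a_i+b_im$ with constants $a_i,b_i$ for each $i\in U$. Then
\begin{equation} \label{transfer}
E\Big(\sum_{i\in R}g_i(\dot\mu_i)\Big)=E\Big(\sum_{i\in s}v_i(s)\,g_i(\dot\mu_i)\Big).
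\end{equation}
In particular, $\mu$ is $pq$-unbiased for out-of-sample prediction provided that $\sum_{i\in s}v_i(s)(\dot\mu_i-y_i)=0$ for every $s$.
\end{proposition}

Condition (Q) also clarifies the relation to the estimator of Sanguiao-Sande and Zhang (2021),
\[
E_q\Big(\sum_{i\in s_1}y_i+\sum_{i\notin s_1}\mu_i+\sum_{i\in s_2}\frac{y_i-\mu_i}{\pi_{2i}}\Big).
\]
Under \eqref{RTall} we have $1/\pi_{2i}=1+w_i$ for $i\in s_2$, so that this estimator is \eqref{identity} with $1+v_i(s)$ in place of $1/\pi_i$. Their result therefore covers the special case of Proposition Z2 in which \eqref{RTall} and (Q) both hold. Proposition \ref{main} requires neither.

\section{Design-based classification} \label{sec:classification}

Suppose now that $y_i\in\{0,1\}$ and $\mu_i\in[0,1]$. Let $\mathring\mu_i\in[0,1]$ be either $\dot\mu_i$ or a Monte Carlo version of it, such that $E(\mathring\mu_i\mid s)=\dot\mu_i$. For instance, one may average $\mu_i$ over those of $T$ independent splits that have $i\notin s_1$, continuing until the first such split if there is none. Let $\mathring y_i$ be a classifier based on $\mathring\mu_i$, whose chance of being correct is given by a fixed function $g_i$,
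\[
\Pr(\mathring y_i=y_i\mid s,\mathring\mu_i)=g_i(\mathring\mu_i).
\]

Condition (M) of Zhang et al.\ (2026) asks that the expected accuracy should depend on the distribution of $\mathring\mu_i$ only through its mean. We read this as a requirement over all distributions on $[0,1]$. Comparing the point mass at $m$ with the Bernoulli distribution of mean $m$ then gives $g_i(m)=(1-m)g_i(0)+mg_i(1)$, so (M) simply says that $g_i$ is affine.

The randomised classifier, which returns 1 with probability $\mathring\mu_i$, has the affine function $g_i(m)=y_im+(1-y_i)(1-m)$, whereas a threshold classifier has a step function. This accounts for Lemma Z2, by which the former satisfies (M) and the latter does not.

\begin{coro} \label{cls}
Under representative training and (M), the weighted count $\sum_{i\in s}v_i(s)\,\I(\mathring y_i=y_i)$ has the same expectation as $\sum_{i\in R}\I(\mathring y_i=y_i)$.
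\end{coro}

Under (Q) this is Proposition Z3, which uses the weights $1/\pi_i-1$. Without (Q) those weights can cause bias. For the randomised classifier in Example \ref{ex}, they give the expectation $\frac12$ instead of the correct value $\frac{17}{36}$.

\section{Summary and future research} \label{sec:final}

The OOB-tuned estimator is the Horvitz-Thompson estimator plus the $q$-expectation of $\sum_{i\in U}d_i\mu_i$, and representative training states that every term of this sum has mean zero. This proves the main result of Zhang et al.\ (2026) in the generality in which it is stated. Their results on benchmarking and classification accuracy follow from the same mean-zero terms: as stated under (Q), and with the weights $v_i(s)$ in general. Their numerical studies use SRS-SRS designs and are unaffected by this correction.

The argument relies on linearity, so it does not extend to the accuracy of a threshold classifier applied to the SRB-probability. Unbiased assessment of such classifiers would be a useful topic for further study.

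\appendix
\section{Proofs} \label{app:proof}

Lemma \ref{lem:RT}.
\begin{proof}
Fix $i$ with $\pi_i<1$, and condition on $i\notin s_1$ throughout. The indicator $J=\I(i\in s_2)$ has mean $\bar\pi_{2i}\in(0,1)$, and $J=0$ means $i\in R$. Since $\mu_i$ is a function of $s_1$ and $\pi_{2i}=E(J\mid s_1)$,
\[
\Cov(\mu_i,\pi_{2i})=\Cov(\mu_i,J)
=\bar\pi_{2i}(1-\bar\pi_{2i})\big\{E(\mu_i\mid i\in s_2)-E(\mu_i\mid i\in R)\big\}.
\]
This proves the first claim. Under \eqref{RTall}, the covariance vanishes for all $\mu$. Conversely, if it vanishes for the choice $\mu(x,s_1)=\pi_{2i}$, then $\pi_{2i}$ has variance zero and equals its mean $\bar\pi_{2i}$.
\end{proof}

\noindent
Proposition \ref{main}.
\begin{proof}
Substitute $C(s)$ in \eqref{Ytilde}. Since $R$ is fixed given $s$,
\[
\tilde Y=\sum_{i\in s}\frac{y_i}{\pi_i}+E_q\Big(\sum_{i\in R}\mu_i-\sum_{i\in s_2}w_i\mu_i\Big)
=\sum_{i\in s}\frac{y_i}{\pi_i}+E_q\Big(\sum_{i\in U}d_i\mu_i\Big).
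\]
The first sum has mean $Y$ because $\Pr(i\in s)=\pi_i$. Under representative training, each $d_i\mu_i$ has mean zero by \eqref{key}.
\end{proof}

\noindent
Corollary \ref{bias}.
\begin{proof}
Take expectations in \eqref{identity} and apply \eqref{key}. As \eqref{identity} uses only the linearity of $E_q$, it holds for an average over splits too, and each split contributes the same expectation.
\end{proof}

\noindent
Proposition \ref{affine}.
\begin{proof}
We have $E(d_i)=0$ by \eqref{d} and $E(d_i\mu_i)=0$ by \eqref{key}, so that $d_ig_i(\mu_i)$ has mean zero. As $g_i$ is affine,
\[
E_q\big(d_ig_i(\mu_i)\big)=
\begin{cases} g_i(\dot\mu_i) & \text{if } i\in R,\\
-w_i\,q_{2i}(s)\,g_i(\dot\mu_i) & \text{if } i\in s.\end{cases}
\]
Summing over $U$ and taking expectations gives \eqref{transfer}. For the last claim, take $g_i(m)=m-y_i$ and note that $\sum_{i\in R}\dot\mu_i=E_q(\sum_{i\in R}\mu_i)$.
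\end{proof}

\noindent
Corollary \ref{cls}.
\begin{proof}
As $g_i$ is affine, $\Pr(\mathring y_i=y_i\mid s)=E\big(g_i(\mathring\mu_i)\mid s\big)=g_i(\dot\mu_i)$. The two expectations are therefore the two sides of \eqref{transfer}.
\end{proof}

\section{Details of Example \ref{ex}} \label{app:ex}

The six possible outcomes are as follows.
\begin{center}
\begin{tabular}{lcccccc} \toprule
Unit in $s_1$ & 1 & 1 & 2 & 3 & 2 & 3\\
Unit in $s_2$ & 2 & 3 & 1 & 1 & 3 & 2\\
Unit in $R$ & 3 & 2 & 3 & 2 & 1 & 1\\ \midrule
Probability & $1/4$ & $1/4$ & $1/8$ & $1/8$ & $1/8$ & $1/8$\\
$\mu_i$ for $i\notin s_1$ & $5/9$ & $5/9$ & 0 & 0 & 0 & 0\\ \bottomrule
\end{tabular}
\end{center}
Hence $(\pi_1,\pi_2,\pi_3)=(\frac34,\frac58,\frac58)$, so that $1/\pi_i-1=3/x_i$, and $w_i=1$ for all $i$. For a sampled unit $i\in\{2,3\}$, we have $q_{2i}(s)=\frac23$ if $1\in s$ and $q_{2i}(s)=\frac12$ otherwise, contrary to (Q).

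\paragraph{Benchmarking} For $s=\{i,j\}$, we have $(3/x_i)\dot\mu_i=(3/x_j)y_j$, and likewise with $i$ and $j$ exchanged. Adding the two gives \eqref{Zbench}. From the table,
\[
E\Big(\sum_{i\in R}\mu_i\Big)=\frac12\cdot\frac59=\frac5{18}
\qquad\text{and}\qquad
E\Big(\sum_{i\in R}y_i\Big)=\Pr(1\in R)=\frac14 .
\]
The two sides of \eqref{step1} are $\frac14$ and $\frac5{18}$. When $1\in s$, those of \eqref{step2} are $\frac23\cdot\frac59=\frac{10}{27}$ and $\frac35\cdot\frac59=\frac13$.

\paragraph{Tuning} We have $C(s)=\frac{10}{27}-\frac13=\frac1{27}$ if $1\in s$, and $C(s)=0$ otherwise. Thus $E\big(C(s)\big)=\frac34\cdot\frac1{27}=\frac1{36}$, which equals the bias.

\paragraph{Classification} If $1\in s$, the randomised classifier is correct with probability $0$ for unit 1, $\frac49$ for the other sampled unit, and $\frac{17}{27}$ for the unit in $R$. If $1\notin s$, it is correct for both sampled units and wrong for unit 1. The expected number of correct classifications in $R$ is therefore $\frac34\cdot\frac{17}{27}=\frac{17}{36}$. The weights $1/\pi_i-1$ and $v_i(s)$ yield, respectively,
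\[
\frac34\cdot\frac35\cdot\frac49+\frac14\cdot\frac65=\frac12
\qquad\text{and}\qquad
\frac34\cdot\frac23\cdot\frac49+\frac14\cdot1=\frac{17}{36}.
\]

\begin{thebibliography}{99}

\bibitem{an2026} An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

\bibitem{aronow2013} Aronow, P. M. and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. \textit{Journal of Causal Inference}, 1:135--154.

\bibitem{cassel1976} Cassel, C. M., S\"arndal, C.-E. and Wretman, J. H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. \textit{Biometrika}, 63:615--620.

\bibitem{ht1952} Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \textit{Journal of the American Statistical Association}, 47:663--685.

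\bibitem{midzuno1952} Midzuno, H. (1952). On the sampling system with probability proportional to sum of sizes. \textit{Annals of the Institute of Statistical Mathematics}, 3:99--107.

\bibitem{ssz2021} Sanguiao-Sande, L. and Zhang, L.-C. (2021). Design-unbiased statistical learning in survey sampling. \textit{Sankhya A}, 83:714--744.

\bibitem{zl2023} Zhang, L.-C. and Lee, D. (2023). Design-based individual prediction. arXiv:2301.09117.

\bibitem{zhang2025} Zhang, L.-C., Sanguiao-Sande, L. and Lee, D. (2025). Design-based predictive inference. \textit{Journal of Official Statistics}, 41:404--432.

\bibitem{zhang2026} Zhang, L.-C., Tam, S.-M., Sanguiao-Sande, L., Yung, W. and Holmberg, A. (2026). On design-unbiased algorithmic Machine Learning. arXiv:2606.28795.

\end{thebibliography}
\end{document}
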